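# Interleaving Stability for Weighted Representations of Multiparameter Persistent Homology Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiparameter persistent homology describes data that are filtered by several functions at once. A practical way to pass it to a learning algorithm is to approximate it by a sum of interval modules and take a weighted average of features of the summands. Loiseaux, Carrière and Blumberg bounded the variation of these averages by the *bottleneck* distance. Noise in the data, however, controls only the *interleaving* distance, which can be much smaller. Known results that pass from an interleaving to summands of general shape lose a factor linear in the pointwise dimension $r$. In this article, we prove interleaving stability for the same averages, with a constant that depends on $r$ only through $\log r\log\log r$. The constant also involves the necks of the summands, which is unavoidable, and the logarithm of a piercing number. Averaging over erosions removes the dependence on necks. Finally, we show that a factor $\log r/(\log\log r)^2$ is necessary, already for two parameters.

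## 1 Introduction

Topological data analysis summarizes a data set by the homology of a nested family of spaces built from it. When the family has one parameter, the summary is a barcode. The algebraic stability theorem [8] then turns an interleaving of two summaries into an equally good matching of their bars. This is why vectorizations computed bar by bar are robust: a perturbation of the data gives an interleaving, the interleaving gives a matching, and the matching controls the vector.

With several parameters, the middle step fails. One can still approximate a module by a *candidate decomposition*, that is, by a direct sum of interval modules [13]. But two such sums can be closely interleaved and have no good matching [7].

Loiseaux, Carrière and Blumberg [12] introduced the *Stable Candidate Decomposition Representations* (S-CDRs). These consist of weighted averages $V_{p,\delta}$ of local features of the summands, and of a supremum $V_{\infty,\delta}$. Their main theorem bounds the averages with $p=0,1$ by the bottleneck distance, so it presupposes a good matching. Its only interleaving bound concerns the supremum. Depending on the feature used, the supremum is either determined by the rank invariant or discontinuous (Remark 1). Since perturbation estimates for data are stated in the interleaving distance [11], this leaves a gap for the S-CDRs that actually use the decomposition.

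In this work, we address this gap. The starting observation is that an average only needs the summands to be well matched *on average*.

**Contributions.** Our results are the following.

- We strengthen [12, Theorem 1] for the weighted averages. The bottleneck distance is replaced by its minimum with a multiple of the interleaving distance, and every real $p\ge1$ is allowed (Theorem 1). The multiple depends on the pointwise dimension $r$ through $\log r\log\log r$.
- We define an eroded version of $V_{p,\delta}$ that is interleaving stable with no condition on necks (Theorem 2). For finitely presented decompositions with $N$ corners, the loss is $O(\log^2N\log\log N)$.
- We prove that the dependence on $r$ in Theorem 1 is optimal up to a factor $(\log\log r)^3$ (Theorem 3).

**Related work.** Apart from [12], the closest work is due to Bjerkevik. He proved $d_B\le(2n-1)d_I$ for sums of rectangles in $\mathbb R^n$ [4]; see [1] for a recent refinement. He also proved that $\varepsilon$-interleaved modules of pointwise dimension $r$ have a common $2r\varepsilon$-refinement, and that this is nearly optimal for general modules [5]. Nehme [14] bounds the bottleneck distance of sums of upsets by $2r-1$ times their pruning distance. The Hausdorff stability theorem of [2] applies to intersection-closed families of intervals, but it ignores multiplicities and so does not control sums. Other descriptors finer than the rank invariant are interleaving stable [10, 17], but they are landscapes and not averages over summands.

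We borrow several ideas. Counting summands through the rank of a triangular matrix comes from [4], and cutting necks by erosion from [5]. The translation between interleavings and zero patterns of mutually inverse matrices comes from [5, 6]. Lemma 1 is a version of Seymour's region growing [15], and we sum it over scales as Even, Naor, Rao and Schieber do [9]. The lower bound extracts one coefficient from a tensor power, in the manner of Bini's treatment of border rank [3].

**Outline.** Section 2 fixes notation. Section 3 states the stability theorems, Section 4 gives examples and the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

In this section, we collect the notions that we need. The field $\Bbbk$ is arbitrary. We write $\mathbf t=(t,\dots,t)\in\mathbb R^n$, and $a\lesssim b$ means $a\le cb$ for a universal constant $c$.

**Candidate decompositions.** An *interval* is a subset of $\mathbb R^n$ that is convex and connected for the product order. We identify it with the module that equals $\Bbbk$ on it and $0$ elsewhere, with identity maps wherever possible. A *candidate decomposition* is a finite direct sum $\mathbb M=\bigoplus_{i=1}^mM_i$ of bounded intervals. A finitely presented bounded interval is the union of the boxes $[b,d)$, where $b$ and $d$ range over its finitely many birth and death *corners*.

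**Distances.** An $\varepsilon$-*interleaving* consists of natural maps $\mathbb M(x)\to\mathbb M'(x+\boldsymbol\varepsilon)$ and $\mathbb M'(x)\to\mathbb M(x+\boldsymbol\varepsilon)$ whose two composites are the transition maps. The infimum of such $\varepsilon$ is $d_I(\mathbb M,\mathbb M')$. The bottleneck distance $d_B$ is the infimum of the $\varepsilon$ for which some partial matching of the summands has all matched pairs $\varepsilon$-interleaved, and all unmatched summands $\varepsilon$-interleaved with $0$. One has $d_I\le d_B$.

**Depth and erosion.** The *depth* of $x$ in an interval $I$ is
$$h_I(x)=\inf_{y\notin I}\|x-y\|_\infty=\sup\{t\ge0:x\pm\mathbf t\in I\},\qquad\sup\emptyset=0.$$
This is the persistence landscape of $I$ [16]. If $I,J$ are $\varepsilon$-interleaved and $t\ge\varepsilon$, the map $I(x-\mathbf t)\to I(x+\mathbf t)$ factors through $J(x-\mathbf t+\boldsymbol\varepsilon)\to J(x+\mathbf t-\boldsymbol\varepsilon)$. Hence, allowing also $J=0$,
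$$\|h_I-h_J\|_\infty\le d_I(I,J).\tag{1}$$

For $t\ge0$, the *erosion* of $I$ is the open set $I^t=\{h_I>t\}$. Its connected components are intervals, which we call the *pieces of $I$ at level $t$*. The function $h_I$ is $1$-Lipschitz, and it decreases at unit speed along a shortest segment to the boundary. Thus every piece $J$ at level $t$ satisfies
$$h_J=h_I-t\quad\text{on }J.\tag{2}$$

**S-CDRs.** The weight of [12] is $w(I)=\max h_I$. For $\delta>0$ and $R=[x-\boldsymbol\delta,x+\boldsymbol\delta]$, the feature $\phi_\delta(I)(x)\in[0,1]$ is one of

- (a) $w(I\cap R)/\delta$;
- (b) $\mathrm{vol}(I\cap R)/(2\delta)^n$;
- (c) the supremum of the volumes of the cubes in $I\cap R$, divided by $(2\delta)^n$.

Everything below also holds with boxes in place of cubes in (c). The representations are
$$V_{p,\delta}(\mathbb M)=\frac{\sum_iw(M_i)^p\,\phi_\delta(M_i)}{\sum_iw(M_i)^p},\qquad V_{\infty,\delta}(\mathbb M)=\max_i\phi_\delta(M_i).$$

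## 3 Stable averages over candidate decompositions

In this section, we introduce the quantities that enter our bounds and then state the bounds.

### 3.1 Definitions

**Notations.** Given two candidate decompositions $\mathbb M=\bigoplus_{i=1}^mM_i$ and $\mathbb M'=\bigoplus_{j=1}^{m'}M'_j$, let $r\ge16$ be an upper bound for $\dim\mathbb M(x)+\dim\mathbb M'(x)$ over all $x$. Put
$$\Lambda(r)=\ln r\cdot\ln\ln r.$$

**Definition 1.** An interval $I$ has *neck ratio at most* $\kappa\ge1$ if, for every $t>0$, the set $I^{\kappa t}$ meets at most one component of $I^t$.

A finite set $P\subset\mathbb R^n$ is an *anchor set* if, for every summand $I$ of $\mathbb M\oplus\mathbb M'$, some $x\in P$ has $h_I(x)\ge w(I)/2$. It is a *peak set* if it meets every piece of every summand. It has *load at most* $q\ge1$ if no summand contains more than $q$ of its points.

Intervals with connected erosions, such as rectangles and Euclidean convex intervals, have $\kappa=1$. Choosing a deepest point in each summand always gives an anchor set with $q\le m+m'$.

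For finitely presented summands with $N$ corners in total, the centers of the boxes $[b,d)$ form a peak set with $q\le N^2$. Indeed, every point of $I^t$ lies in the erosion of one such box, and that erosion is convex and contains the center. A finitely presented interval also has connected interior. Joining these centers by paths in the interior shows that $I^t$ is connected for small $t$, so the neck ratio is finite.

**Definition 2.** Fix $\tau>0$, and suppose that $\mathbb M$ has a peak set. Let $\mathbb M^t$ be the multiset of all pieces at level $t$ of all its summands. For a function $\psi$ of an interval, put
$$\mathcal S_\psi(\mathbb M)=\int_0^\infty e^{-t/\tau}\sum_{J\in\mathbb M^t}\psi(J)\,dt.$$
The *eroded S-CDR* is
$$\overline V_{p,\delta,\tau}(\mathbb M)=\mathcal S_{w^p\phi_\delta}(\mathbb M)\,/\,\mathcal S_{w^p}(\mathbb M).$$
The *eroded mean weight* is $\mathcal S_w(\mathbb M)/\mathcal S_1(\mathbb M)$.

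**Relation to previous work.** For finitely presented summands, small erosions are connected and the number of pieces is bounded. By Lemma 3 below, $\overline V_{p,\delta,\tau}(\mathbb M)\to V_{p,\delta}(\mathbb M)$ uniformly as $\tau\to0$. The eroded mean weight likewise tends to $\frac1m\sum_iw(M_i)$.

### 3.2 Metric properties

For mean weights at least $C$, Theorem 1 of [12] states that $V_{0,\delta}$ and $V_{1,\delta}$ vary by at most $2$ and $4+2/C$ times $\min(d_B,\delta)/\delta$, respectively. Our first theorem keeps these representations and this hypothesis.

**Theorem 1.** *Let $\mathbb M,\mathbb M'$ be candidate decompositions with $\frac1m\sum_iw(M_i)\ge C$ and $\frac1{m'}\sum_jw(M'_j)\ge C$, where $C>0$. Let $\kappa$ bound the neck ratios of their summands, and let $q$ bound the load of an anchor set. Put*
$$\mathcal D=\min\Big\{d_B(\mathbb M,\mathbb M'),\ \ \kappa\,\Lambda(r)\ln(2q)\,d_I(\mathbb M,\mathbb M')\Big\},$$
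*with $\mathcal D=d_B$ if there is no finite $\kappa$. Then, for each of the features (a), (b), (c), every $\delta>0$ and every real $p\ge1$,*
$$\|V_{p,\delta}(\mathbb M)-V_{p,\delta}(\mathbb M')\|_\infty\lesssim p\Big(\frac n\delta+\frac1C\Big)\mathcal D.$$
*If $m=m'$, then also $\|V_{0,\delta}(\mathbb M)-V_{0,\delta}(\mathbb M')\|_\infty\lesssim n\mathcal D/\delta$.*

Appendix C contains the proof. For $\delta\le1$, the first term of the minimum recovers the bound of [12] for $V_{1,\delta}$ up to a factor $O(n)$. Truncation at $\delta$ is automatic, because the representations take values in $[0,1]$. The factor $n$ is needed for (b) and (c), as one sees by comparing the cube $R$ with a small erosion of it.

The same proof yields an average-case form of algebraic stability.

**Corollary 1.** *Pad $\mathbb M$ and $\mathbb M'$ with zero modules until each has $k=m+m'$ summands. Then some permutation $\sigma$ satisfies*
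$$\frac1k\sum_{i=1}^k\|h_{M_i}-h_{M'_{\sigma(i)}}\|_\infty\lesssim\kappa\,\Lambda(r)\ln(2q)\,d_I(\mathbb M,\mathbb M').$$

The factor $\kappa$ cannot be removed from Theorem 1 (Section 4.1). For the eroded representation it disappears, and so does the explicit dependence on $n$ and $\delta$.

**Theorem 2.** *Let $\mathbb M,\mathbb M'$ be candidate decompositions that have a peak set of load at most $q$, and eroded mean weights at least $C>0$. Then, for each of the features (a), (b), (c), every $\delta>0$ and every real $p\ge1$,*
$$\|\overline V_{p,\delta,\tau}(\mathbb M)-\overline V_{p,\delta,\tau}(\mathbb M')\|_\infty\lesssim\Big(\frac1\tau+\frac pC\Big)\Lambda(r)\ln(2q)\,d_I(\mathbb M,\mathbb M').$$

Appendix D contains the proof. As an application, suppose that finitely presented decompositions computed from $N$ samples converge to a finitely presented limit at rate $a_N$ in $d_I$. Suppose also that they have $N^{O(1)}$ corners and that their eroded mean weights are bounded below. Then their eroded S-CDRs converge at rate $O(a_N\log^2N\log\log N)$, and no bottleneck estimate is required.

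**Remark 1.** Two parts of [12, Theorem 1] need qualification.

First, the bound for $V_{0,\delta}$ can fail when $m\ne m'$. Adding a tiny distant square to a single square halves $V_{0,\delta}$ on the large square, at arbitrarily small bottleneck cost.

Second, that theorem asserts interleaving stability of $V_{\infty,\delta}$. With (a) or (c), this function depends only on which boxes lie in some summand, so it is determined by the rank invariant. With (b), it is not continuous for $d_I$ (Section 4.1). The averages in Theorems 1 and 2 do see more than the rank invariant (Section 4.2).

## 4 Examples and lower bounds

In this section, we test the statements of Section 3 on examples with $n=2$.

### 4.1 Necks

We use the bridge example of [7], which also appears in [12]. For $0<\eta\le1$, let
$$J_\eta=\big([-2,\eta)\times[0,2)\big)\cup\big([0,2)\times[-2,\eta)\big).$$
Let $\mathbb M_0$ be the direct sum of the two squares obtained for $\eta=0$. The maps that are the identity wherever possible form an $\eta$-interleaving of $J_\eta$ and $\mathbb M_0$. All weights equal $1$. The erosion $J_\eta^t$ is connected for $t<\eta/2$, so we may take $\kappa=2/\eta$.

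At $(-1,1)$, for every finite $p$, the function $V_{p,1/2}$ equals $1$ for $J_\eta$ and $1/2$ for $\mathbb M_0$. The interleaving constant in Theorem 1 must therefore grow linearly in $\kappa$. At the origin, $V_{\infty,1}$ with feature (b) is at least $1/2$ for $J_\eta$ and equals $1/4$ for $\mathbb M_0$.

### 4.2 Comparison with the rank invariant

Let $K=([1,2)\times[1,6))\cup([1,6)\times[1,2))$, and put
$$I=K\cup([0,2)\times[4,6)),\qquad J=K\cup([4,6)\times[0,2)).$$
Both $I$ and $J$ are intersections of an upset with the same downset, and $I\cap J=K$. Hence $I\oplus J$ and $K\oplus(I\cup J)$ have the same rank invariant.

Here $w(K)=1/2$ and the other three weights equal $1$. At $(1/2,5)$, the values of $V_{1,1/4}$ on the two modules are thus $1/2$ and $2/3$. For small $\tau$, the eroded S-CDR separates them as well.

### 4.3 Dependence on the pointwise dimension

The next result keeps every parameter of Theorem 1 fixed except $r$.

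**Theorem 3.** *Over any field and for arbitrarily large $r$, there are two-parameter candidate decompositions $\mathbb M,\mathbb M'$ with $m=m'$, $\kappa=2$, an anchor set of load $1$, and all weights in $[3,4]$, such that*
$$\|V_{1,1}(\mathbb M)-V_{1,1}(\mathbb M')\|_\infty\ge\frac1{384}\qquad\text{and}\qquad d_I(\mathbb M,\mathbb M')\lesssim\frac{(\ln\ln r)^2}{\ln r}.$$
*This holds for each of the features (a), (b), (c).*

Appendix E contains the proof.

## 5 Conclusion

We have shown that weighted averages over interval summands are stable for the interleaving distance. Their worst-case Lipschitz constant grows like $(\log r)^{1+o(1)}$ in the pointwise dimension. The instability caused by necks can be removed by averaging over erosions.

**Limitations.** (1) We do not know whether the factor $\ln(2q)$ is necessary. In terms of the number of summands alone, the exponent of the logarithm lies between $1$ and $2$. (2) As in [12], distances are taken between the candidate decompositions. We make no claim about the algorithm that produces them from a general module. (3) The universal constants are not optimized, and we report no experiments.

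**Future work.** (1) Corollary 1 bounds the average cost of a matching. It would be interesting to know whether the largest cost also has a polylogarithmic bound. (2) An efficient algorithm that evaluates the eroded S-CDR from corners remains to be designed.

## References

[1] M. Ali and T. Needham. Intrinsic interleaving distance on the space of rectangle-decomposable persistence modules. arXiv:2612.04235, 2026.

[2] M. Ali, T. Needham, A. Stefanou and L. Zhou. On the Hausdorff stability of barcodes over posets. arXiv:2601.16947, 2026.

[3] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[4] H. B. Bjerkevik. On the stability of interval decomposable persistence modules. *Discrete Comput. Geom.* 66, 2021.

[5] H. B. Bjerkevik. Stabilizing decomposition of multiparameter persistence modules. arXiv:2305.15550, 2023.

[6] H. B. Bjerkevik, M. B. Botnan and M. Kerber. Computing the interleaving distance is NP-hard. *Found. Comput. Math.* 20, 2020.

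[7] M. B. Botnan and M. Lesnick. Algebraic stability of zigzag persistence modules. *Algebr. Geom. Topol.* 18, 2018.

[8] F. Chazal, D. Cohen-Steiner, M. Glisse, L. Guibas and S. Oudot. Proximity of persistence modules and their diagrams. *Proc. SoCG*, 2009.

[9] G. Even, J. Naor, S. Rao and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM* 47, 2000.

[10] M. Fersztand. Harder–Narasimhan filtrations of persistence modules: metric stability. arXiv:2406.05069, 2024.

[11] M. Lesnick. The theory of the interleaving distance on multidimensional persistence modules. *Found. Comput. Math.* 15, 2015.

[12] D. Loiseaux, M. Carrière and A. J. Blumberg. A framework for fast and stable representations of multiparameter persistent homology decompositions. arXiv:2306.11170, 2023.

[13] D. Loiseaux, M. Carrière and A. J. Blumberg. Multi-parameter module approximation: an efficient and interpretable invariant for multi-parameter persistence modules with guarantees. arXiv:2206.02026, 2022.

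[14] R. N. Nehme. Pruning distance of upset-decomposable persistence modules. arXiv:2602.15243, 2026.

[15] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[16] O. Vipond. Multiparameter persistence landscapes. *J. Mach. Learn. Res.* 21, 2020.

[17] C. Xin, S. Mukherjee, S. N. Samaga and T. K. Dey. GRIL: a 2-parameter persistence based vectorization for machine learning. *Proc. TAG-ML*, 2023.

## Appendix A. An inequality for matrices

In a finite directed graph, let $d(u,v)\in\mathbb N\cup\{\infty\}$ be the length of a shortest directed path from $u$ to $v$. Put $\rho(u,v)=d(u,v)+d(v,u)$. For a set $Y$ of vertices, let $\operatorname{diam}Y=\max_{u,v\in Y}\rho(u,v)$. Distances are always measured in the whole graph.

We start with the region growing lemma, in the form that we need.

**Lemma 1.** *Suppose that $|Y|\le r$, where $r\ge16$, and that $\operatorname{diam}Y>16$. There are a partition $Y=Y^-\sqcup Y^+$ into nonempty sets and a subset $Z(Y)\subseteq Y$ such that:*

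1. *$d(u,v)>2$ for all $u\in Y^-\setminus Z(Y)$ and $v\in Y^+\setminus Z(Y)$;*
2. *with the convention $0\cdot\infty=0$,*
$$|Z(Y)|\operatorname{diam}Y\le64\ln\ln r\,\big(|Y|\ln|Y|-|Y^-|\ln|Y^-|-|Y^+|\ln|Y^+|\big).$$

*Proof.* Put $\Delta=\operatorname{diam}Y$, and choose $a,b\in Y$ with $d(a,b)\ge\Delta/2$. If $\Delta=\infty$, let $Y^-$ consist of the vertices of $Y$ reachable from $a$, and take $Z(Y)=\emptyset$.

Otherwise, the sets $\{d(a,\cdot)<\Delta/4\}$ and $\{d(\cdot,b)<\Delta/4\}$ are disjoint. The statement is invariant under reversing all edges and exchanging $Y^\pm$. We may therefore assume that the first set contains at most half of $Y$.

Let $k=\lceil\Delta/8\rceil-1\ge\Delta/16$. For $0\le j\le k$, put
$$Y_j=\{y\in Y:d(a,y)\le2j\},\qquad\lambda_j=\ln(|Y|/|Y_j|)\in[\ln2,\ln r].$$
Since $\lambda_0/\lambda_k\le\log_2r$, some $j\ge1$ satisfies $\lambda_{j-1}\le e^\gamma\lambda_j$, where
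$$\gamma=\frac{\ln\log_2r}{k}\le\frac{32\ln\ln r}{\Delta}.$$
Take $Y^-=Y_j$ and $Z(Y)=Y_j\setminus Y_{j-1}$. Claim 1 is clear. Moreover,
$$\frac{|Z(Y)|}{|Y^-|}=1-e^{\lambda_j-\lambda_{j-1}}\le\min\{1,(e^\gamma-1)\lambda_j\}\le2\gamma\lambda_j.$$
The last step uses $e^\gamma-1\le2\gamma$ if $\gamma\le1$, and $2\gamma\lambda_j\ge2\ln2>1$ otherwise. Claim 2 follows, because its bracket equals $|Y^-|\lambda_j+|Y^+|\ln(|Y|/|Y^+|)$. ∎

Now let $X=A\sqcup B$ be a finite set. For $\psi:X\to\mathbb R$, write
$$\langle\psi\rangle=\sum_{u\in A}\psi(u)-\sum_{u\in B}\psi(u).$$
The graph of a matrix $T\in\Bbbk^{X\times X}$ has an edge $u\to v$ when $T_{vu}\ne0$. We write $T[U,W]$ for the submatrix with rows $U$ and columns $W$.

**Proposition 1.** *Suppose that $T[A,A]=0$ and $T[B,B]=0$. Let $\psi:X\to[0,\infty)$ satisfy $|\psi(u)-\psi(v)|\le\rho(u,v)$ in the graph of $T$, and let $X_0$ be its support. If $|X_0|\le r$ and $(T^2)[X_0,X_0]$ is the identity, then*
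$$|\langle\psi\rangle|\lesssim\Lambda(r)\,|X_0|.$$

*Proof.* **A hierarchy.** Starting from $X_0$, split every set of diameter greater than $16$ by Lemma 1. This produces a binary tree of subsets. Claim 2 telescopes to
$$\sum_{Y\text{ split}}|Z(Y)|\operatorname{diam}Y\le64\Lambda(r)|X_0|.\tag{3}$$

For $s\in\{16,32,64,\dots\}$, call the maximal nodes of diameter at most $s$ the *$s$-cells*. They partition $X_0$. Order them so that descendants of $Y^-$ always precede descendants of $Y^+$. Let $Z_s$ be the union of the sets $Z(Y)$ with $\operatorname{diam}Y>s$. Claim 1, applied to the smallest node containing two given cells, shows:

(∗) If $u,v\in X_0\setminus Z_s$ and $d(u,v)\le2$, then the $s$-cell of $v$ does not come after that of $u$.

**Counting at one scale.** Call an $s$-cell $Y$ *deep* if $\min_Y\psi>2s$. We claim that
$$\sum_{Y\text{ deep}}\big(|A\cap Y|-|B\cap Y|\big)_+\le|Z_s|.\tag{4}$$
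Put $A_Y=(A\cap Y)\setminus Z_s$ and $B_Y=(B\cap Y)\setminus Z_s$. Let $A^*$ be the union of the $A_Y$ over deep cells, and let
$$E=T[A^*,B\cap Z_s]\;T[B\cap Z_s,A^*].$$
By (∗), $E$ is block triangular. Therefore
$$\sum_{Y\text{ deep}}\operatorname{rank}E[A_Y,A_Y]\le\operatorname{rank}E\le|B\cap Z_s|.$$

Let $Y$ be deep, and consider a path $a\to b\to a'$ with $a,a'\in A_Y$. Then $\rho(a,b)\le2+s<\psi(a)$, so $b\in X_0$. If $b\notin Z_s$, two applications of (∗) give $b\in B_Y$. The hypothesis on $T^2$ now reads
$$\mathrm{Id}_{A_Y}=T[A_Y,B_Y]\,T[B_Y,A_Y]+E[A_Y,A_Y].$$
Taking ranks gives
$$|A\cap Y|-|B\cap Y|\le|A\cap Y\cap Z_s|+\operatorname{rank}E[A_Y,A_Y].$$
Summing the positive parts over deep cells proves (4).

**Summing over scales.** Let $\psi_s$ equal $(\min_Y\psi-2s)_+$ on each $s$-cell $Y$, and $0$ outside $X_0$. Then $\psi-3s\le\psi_s\le\psi$ and $\psi_{2s}\le\psi_s$. Also, $\psi_s=0$ for large $s$.

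The difference $\psi_s-\psi_{2s}$ takes values in $[0,6s]$, is constant on $s$-cells, and vanishes outside the deep ones. By (4),
$$\langle\psi\rangle=\langle\psi-\psi_{16}\rangle+\sum_s\langle\psi_s-\psi_{2s}\rangle\le48|X_0|+6\sum_ss|Z_s|.$$
The scales below $\operatorname{diam}Y$ sum to at most $2\operatorname{diam}Y$. So (3) gives $\sum_ss|Z_s|\le128\Lambda(r)|X_0|$. Exchanging $A$ and $B$ bounds $-\langle\psi\rangle$ in the same way. ∎

## Appendix B. From interleavings to matrices

Fix $\varepsilon>d_I(\mathbb M,\mathbb M')$ and an $\varepsilon$-interleaving. Let $A$ and $B$ index the summands of $\mathbb M$ and $\mathbb M'$. For $u\in X=A\sqcup B$, write $I_u$ for the summand and $h_u$ for its depth. Let $I^t_{u,x}$ be the piece of $I_u$ at level $t$ that contains $x$, or $\emptyset$ if there is none.

We compare summands as seen from a point $x$:
$$d_x(u,v)=\inf\{s\ge0:\ I^{t+s}_{u,x}\subseteq I^t_{v,x}\text{ and }I^{t+s}_{v,x}\subseteq I^t_{u,x}\text{ for all }t\ge0\}.$$
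A function $\psi:X\to[0,\infty)$ is *$K$-admissible at $x$* if, for all $u,v$,
$$\psi(u)\le Kh_u(x)\qquad\text{and}\qquad|\psi(u)-\psi(v)|\le Kd_x(u,v).$$

**Proposition 2.** *If $\psi$ is $K$-admissible at some point $x$, then*
$$|\langle\psi\rangle|\lesssim K\Lambda(r)\,\varepsilon\,|\operatorname{supp}\psi|.$$

*Proof.* Let $T_{vu}(y)$ be the scalar given by the component $I_u(y)\to I_v(y+\boldsymbol\varepsilon)$ of the interleaving. We set it to zero if either space vanishes or if $u,v$ are on the same side. Naturality gives
$$T_{vu}(y)=T_{vu}(y')\qquad\text{if }y\le y',\ y\in I_u,\ y'+\boldsymbol\varepsilon\in I_v.\tag{5}$$
Put $T=T(x)$. For every edge $u\to v$ of its graph, (5) implies
$$y\le x,\ y\in I_u\quad\Longrightarrow\quad T_{vu}(y)\ne0,\text{ and hence }y+\boldsymbol\varepsilon\in I_v.\tag{6}$$

**First claim: $d_x(u,v)\le2\varepsilon\rho(u,v)$.** Assume $0<\rho(u,v)<\infty$, and put $s=\varepsilon\rho(u,v)$. By symmetry, it suffices to show that $I^{t+2s}_{u,x}\subseteq I^t_{v,x}$ for all $t\ge0$. We may assume $h_u(x)>2s$, since otherwise the left side is empty.

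Compose the components of the interleaving along a shortest closed walk from $u$ through $v$. This gives natural maps $\gamma_y:I_u(y-\mathbf s)\to I_u(y)$. Starting from $x-\mathbf s\in I_u$ and applying (6) to each edge in turn, we find $\gamma_x\ne0$.

By naturality, the scalar $\gamma_y$ takes equal values at comparable points of the open set $I_u^s$. It is thus locally constant there, and so it is nonzero on $J=I^s_{u,x}$.

Each $\gamma_y$ factors through $I_v(y-\mathbf s')$, for a fixed $s'\in[0,s]$. Hence $J-\mathbf s'\subseteq I_v$. By (2), every $y\in J$ satisfies
$$h_v(y)\ge h_J(y)-s=h_u(y)-2s.$$
Thus $I^{t+2s}_{u,x}$, if nonempty, is a connected subset of $I_v^t$ containing $x$. This proves the claim.

**Second claim: $T^2$ restricts to the identity on $\{u:h_u(x)>2\varepsilon\}$.** Let $u,v$ belong to this set. The interleaving identities say that $\sum_bT_{vb}(x+\boldsymbol\varepsilon)T_{bu}(x)$ equals $1$ if $u=v$ and $0$ otherwise. If $T_{bu}(x)\ne0$, then (6) with $y=x-\boldsymbol\varepsilon$ gives $x\in I_b$. Since $x+2\boldsymbol\varepsilon\in I_v$, (5) gives $T_{vb}(x+\boldsymbol\varepsilon)=T_{vb}(x)$. This proves the claim.

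By the two claims, Proposition 1 applies to $\tilde\psi=(\psi/(2K\varepsilon)-1)_+$. Indeed, its support consists of summands with $h_u(x)>2\varepsilon$, and there are at most $r$ of these. Finally, $\psi-2K\varepsilon\tilde\psi$ takes values in $[0,2K\varepsilon]$ and vanishes outside $\operatorname{supp}\psi$. ∎

The next lemma combines the estimates at different base points. Let $P$ be a finite set of load at most $q$. Suppose that each $u\in X$ comes with a symmetric function $\mu_u:P\times P\to[0,\infty)$ such that
$$\mu_u(x,z)\ge\min\{\mu_u(x,y),\mu_u(y,z)\}.\tag{7}$$
The nonempty sets $\{y:\mu_u(x,y)>t\}$ are the *blocks* of $u$ at level $t\ge0$. By (7), such a set contains $x$, and distinct blocks at one level are disjoint. Any two blocks are nested or disjoint.

Let $N_u(t)$ be the number of blocks at level $t$. Let $\ell_u$ be the largest number of pairwise disjoint blocks, taken from any levels.

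**Lemma 2.** *Suppose that $u\mapsto\mu_u(x,y)$ is $K$-admissible at $x$ for all $x,y\in P$. Then $\Psi(u)=\int_0^\infty N_u(t)\,dt$ satisfies*
$$|\langle\Psi\rangle|\lesssim K\Lambda(r)\ln(2q)\,\varepsilon\sum_{u\in X}\ell_u.$$

*Proof.* Let $\mu_u^{(j)}(x)$ be the $j$th largest of the numbers $\mu_u(x,y)$ for $y\in P$, and let it be $0$ for $j>|P|$. Order statistics preserve Lipschitz constants, so
$$\psi_{x,j}(u)=\mu_u^{(1)}(x)-\mu_u^{(j+1)}(x)$$
is $2K$-admissible at $x$. It is the measure of the set of levels at which $x$ lies in a block of size at most $j$.

To count blocks, give each point of a block of size $k$ the mass $\frac1k=\sum_{j\ge k}\frac1{j(j+1)}$. This yields
$$\Psi=\sum_{j\ge1}\frac1{j(j+1)}\sum_{x\in P}\psi_{x,j}.$$
Fix $u$ and $j$. The maximal blocks among those of size at most $j$ are disjoint, and they lie in $P\cap I_u$. Hence $\psi_{x,j}(u)>0$ for at most $\ell_u\min(j,q)$ points $x$. Proposition 2 gives
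$$|\langle\Psi\rangle|\lesssim K\Lambda(r)\,\varepsilon\sum_u\ell_u\sum_{j\ge1}\frac{\min(j,q)}{j(j+1)}.$$
We may take $q$ to be an integer. The last sum is then $1+\frac12+\dots+\frac1q\lesssim\ln(2q)$. ∎

## Appendix C. Proof of Theorem 1

We first bound the features, and then sums of general Lipschitz functions of the summands.

**Lemma 3.** *For intervals $I,J$, possibly empty,*
$$\|\phi_\delta(I)-\phi_\delta(J)\|_\infty\le\frac n\delta\|h_I-h_J\|_\infty.$$

*Proof.* For (a), use $h_{I\cap R}=\min(h_I,h_R)$. For the other two features, let $s>\|h_I-h_J\|_\infty$, so that $\{h_I\ge s\}\subseteq J$.

For (b), parametrize the diagonal lines as $t\mapsto y+\mathbf t$ with $y_n=0$. This change of variables preserves volume. Each line meets $I$ in a segment, so it meets $I\setminus J$ in a set of length at most $2s$. A line meeting $R$ enters through one of its $n$ lower faces, so these lines have measure $n(2\delta)^{n-1}$. Hence $\mathrm{vol}((I\setminus J)\cap R)\le2sn(2\delta)^{n-1}$.

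For (c), shrink a box in $I\cap R$ by $s$ on every side. The result, possibly empty, lies in $J\cap R$. The volume lost is again at most $2sn(2\delta)^{n-1}$.

In both cases, divide by $(2\delta)^n$ and exchange $I$ and $J$. ∎

Call $\psi:X\to[0,\infty)$ *$K$-Lipschitz* if $\psi(u)\le Kw(I_u)$ and $|\psi(u)-\psi(v)|\le K\|h_u-h_v\|_\infty$ for all $u,v$.

**Proposition 3.** *Every $K$-Lipschitz function satisfies $|\langle\psi\rangle|\lesssim K\mathcal D\,|\operatorname{supp}\psi|$.*

*Proof.* We may take $K=1$. The bound with $d_B$ follows from (1) by summing over a matching, since only pairs and unmatched summands that meet $\operatorname{supp}\psi$ contribute.

For the bound with $d_I$, let $P$ be the anchor set, and put
$$\mu_u(x,y)=\min\{h_u(x),\,h_u(y),\,\psi(u)/2\}.$$
This satisfies (7). There is exactly one block at each level $t<\psi(u)/2$, and none at the other levels. Thus $\Psi=\psi/2$ and $\sum_u\ell_u=|\operatorname{supp}\psi|$. By Lemma 2, it remains to check that $u\mapsto\mu_u(x,y)$ is $2\kappa$-admissible at $x$.

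Let $s>d_x(u,v)$. Then $|h_u(x)-h_v(x)|\le s$. If one of these two depths is at most $\kappa s$, both values of $\mu$ lie in $[0,2\kappa s]$, and we are done.

Otherwise $x\in I_u^{\kappa s}$, and the neck condition gives
$$I_u^{\kappa s}\subseteq I^s_{u,x}\subseteq I_v.$$
By (2), $h_v\ge h_u-s$ on $I_u^{\kappa s}$. Outside this set, $h_u\le\kappa s$. Hence $h_u-h_v\le\kappa s$ everywhere, and by symmetry $\|h_u-h_v\|_\infty\le\kappa s$. It follows that $|\mu_u(x,y)-\mu_v(x,y)|\le\kappa s$.

Letting $s\downarrow d_x(u,v)$ proves admissibility. Letting $\varepsilon\downarrow d_I(\mathbb M,\mathbb M')$ finishes the proof. ∎

We will use the following inequality, valid for $0\le a\le b$ and $0\le a'\le b'$ with $b,b'>0$:
$$\Big|\frac ab-\frac{a'}{b'}\Big|\le\frac{|a-a'|+|b-b'|}{\max(b,b')}.\tag{8}$$
For $b\ge b'$, it follows from $\frac ab-\frac{a'}{b'}=\frac{a-a'}b+\frac{a'}{b'}\cdot\frac{b'-b}b$.

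*Proof of Theorem 1.* Let $\beta$ be $K$-Lipschitz and let $a\ge1$. With the convention $0^0=1$, we have
$$|\langle\beta^a\rangle|\lesssim aK\mathcal D\sum_u\beta(u)^{a-1}.\tag{9}$$
For $a=1$, this follows directly from Proposition 3. For $a>1$, write
$$\beta^a=a(a-1)\int_0^\infty t^{a-2}(\beta-t)_+\,dt,$$
and apply Proposition 3 to $(\beta-t)_+$, whose support is $\{\beta>t\}$.

Fix $x$, and regard $w$ and $\phi=\phi_\delta(\cdot)(x)$ as functions on $X$. By Lemma 3, both $w$ and $\chi=(\delta/n)\phi$ are $1$-Lipschitz. When $m=m'$, Proposition 3 applied to $\chi$ gives the statement for $p=0$.

Now let $p\ge1$, and put $W=\sum_{u\in X}w(u)^p$.

**Denominators.** Chebyshev's sum inequality and the hypothesis on mean weights, applied to each decomposition, give $\sum_uw(u)^{p-1}\le W/C$. By (9),
$$|\langle w^p\rangle|\lesssim(p/C)\,\mathcal DW.$$

**Numerators.** Put $\theta=p/(p+1)$ and $\beta=w^\theta(w+\chi)^{1-\theta}$. On the convex cone $\{0\le a\le b\le2a\}$, the partial derivatives of $a^\theta b^{1-\theta}$ lie in $[0,2\theta]$ and $[0,1-\theta]$. Since $w+\chi$ is $2$-Lipschitz, so is $\beta$. Also $\beta^p\le2w^p$ and $w^p\chi=\beta^{p+1}-w^{p+1}$. Two applications of (9) give
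$$|\langle w^p\phi\rangle|\lesssim(pn/\delta)\,\mathcal DW.$$

The larger of the two denominators is at least $W/2$, so (8) proves the theorem. ∎

*Proof of Corollary 1.* By Kantorovich–Rubinstein duality and Birkhoff's theorem, the least total cost of a permutation is the maximum of $\sum_i\psi(M_i)-\sum_i\psi(M_i')$. Here $\psi$ ranges over the real functions on the padded summands with $|\psi(I)-\psi(J)|\le\|h_I-h_J\|_\infty$. Subtract a constant so that $\psi$ vanishes on the zero module. Then apply Proposition 3 to the positive and negative parts of $\psi$. ∎

## Appendix D. Proof of Theorem 2

Let $P$ be the peak set. Let $\psi$ be either $w^p$ or $w^p\phi_\delta(\cdot)(x_0)$, for a fixed $x_0$. We use only that $\psi$ is monotone under inclusion and that $0\le\psi\le w^p$.

**Blocks.** Fix $a>0$. Call a piece $J$ at level $t$ *heavy* if $e^{-t/\tau}\psi(J)>a$. A piece at a lower level that contains a heavy piece is heavy. For $x,y\in P$, put
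$$\mu_u(x,y)=\sup\{t:\ x,y\text{ lie in a common heavy piece of }I_u\text{ at level }t\}.$$
The set on the right is an initial segment of $[0,\infty)$, so (7) holds. Clearly $\mu_u(x,y)\le h_u(x)$.

Let $s>d_x(u,v)$, and suppose that $I^{t+s}_{u,x}$ is heavy and contains $y$. Then the larger piece $I^t_{v,x}$ is also heavy and contains $y$. Hence $u\mapsto\mu_u(x,y)$ is $1$-admissible at $x$.

Write $\Psi^a$ and $\ell_u^a$ for the quantities of Lemma 2. At all but finitely many levels, the blocks are exactly the intersections of $P$ with the heavy pieces. Since $P$ meets every piece, Tonelli's theorem gives
$$\mathcal S_\psi(\mathbb M)-\mathcal S_\psi(\mathbb M')=\int_0^\infty\langle\Psi^a\rangle\,da.\tag{10}$$

**Counting disjoint blocks.** Fix $u$, and order $P$ by decreasing $h_u$, breaking ties arbitrarily. Label each piece of $I_u$ by the first point of $P$ that it contains.

Suppose that a piece $J$ at level $t$ has label $x$. Since $P$ meets all the pieces inside $J$, we have $h_u(x)=\sup_Jh_u$. By (2), $w(J)=h_u(x)-t$.

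The set $E_x$ of levels at which $x$ is a label is either empty or an interval with right endpoint $h_u(x)$. On it, consider the function
$$\theta_x(t)=e^{-t/\tau}(h_u(x)-t)^p,$$
which decreases to $0$.

A block does not change when its level is raised slightly, so every block is the intersection of $P$ with a heavy piece. The label $x$ of that piece belongs to the block and satisfies $\sup_{E_x}\theta_x>a$. Disjoint blocks give distinct labels. Therefore
$$\int_0^\infty\ell_u^a\,da\le\sum_{x\in P}\sup_{E_x}\theta_x=\sum_{x\in P}\int_{E_x}-\theta_x'(t)\,dt=\frac1\tau\mathcal S_{w^p}(I_u)+p\,\mathcal S_{w^{p-1}}(I_u).\tag{11}$$

**Conclusion.** For each decomposition, Chebyshev's integral inequality gives $\mathcal S_{w^{p-1}}\mathcal S_w\le\mathcal S_{w^p}\mathcal S_1$. Hence $\mathcal S_{w^{p-1}}\le\mathcal S_{w^p}/C$. Combining (10), Lemma 2 and (11), we obtain
$$|\mathcal S_\psi(\mathbb M)-\mathcal S_\psi(\mathbb M')|\lesssim\Big(\frac1\tau+\frac pC\Big)\Lambda(r)\ln(2q)\,\varepsilon\,\big(\mathcal S_{w^p}(\mathbb M)+\mathcal S_{w^p}(\mathbb M')\big).$$
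Apply this to both choices of $\psi$, use (8), and let $\varepsilon\downarrow d_I(\mathbb M,\mathbb M')$. ∎

## Appendix E. Proof of Theorem 3

We construct a matrix for which Proposition 1 is nearly sharp, and then realize it as an interleaving.

Let $L$ be a large integer and $N=\lceil4(L+1)\ln L\rceil$. Put
$$S=\{0,\dots,L\}^N,\qquad H=\{0,\dots,L-1\}^N\times\{0,\dots,N\}.$$
Then $|H|/|S|\le(N+1)L^{-4}$, so $L|H|\le|S|/2$ for large $L$.

The first $N$ coordinates of an element of $S$ or $H$, or of a copy of these sets, are its *heights*. We view a nonzero matrix entry as a move from its column to its row. A matrix is *steep* if each of its moves lowers some height by at least $L-1$. Linear combinations of steep matrices are steep.

**A factorization of small rank.** Let $\eta$ be an indeterminate. Between spaces with bases $\xi_0,\dots,\xi_L$ and $\zeta_0,\dots,\zeta_{L-1}$, define
$$G(\eta)\zeta_i=\xi_i-\eta\xi_{i+1},\qquad F(\eta)\xi_i=\zeta_i\ \ (i<L),\qquad F(\eta)\xi_L=-\sum_{i<L}\eta^{i-L}\zeta_i.$$
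Telescoping gives
$$G(\eta)F(\eta)=1-\eta\Sigma-\eta^{-L}\Omega.$$
Here $\Sigma$ sends $\xi_i$ to $\xi_{i+1}$ for $i<L$, and $\Omega$ sends $\xi_L$ to $\xi_0$. Both kill the remaining basis vectors.

For $0\le j\le N$, let $G_j$ be the coefficient of $\eta^j$ in $G(\eta)^{\otimes N}$, and let $F_j$ be the coefficient of $\eta^{-j}$ in $F(\eta)^{\otimes N}$. Assemble them into maps $F:\Bbbk^S\to\Bbbk^H$ and $G:\Bbbk^H\to\Bbbk^S$. The map $F$ raises no height, and $G$ raises each height by at most $1$.

The product $GF=\sum_jG_jF_j$ is the constant coefficient of $(1-\eta\Sigma-\eta^{-L}\Omega)^{\otimes N}$. Apart from the identity, every term of degree zero has a factor $\Omega$. Thus $GF=1+\Phi$, where each move of $\Phi$ lowers some height by $L$.

Put $\pi=FG$ and $\bar\pi=1-\pi$. Modulo steep matrices,
$$GF\equiv1,\qquad G\pi\equiv G,\qquad\pi F\equiv F,\qquad\pi^2\equiv\pi,\tag{12}$$
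because the errors are $\Phi$, $\Phi G$, $F\Phi$ and $F\Phi G$.

**An involution.** Let $A_0$ consist of $S$ at position $0$ and copies of $H$ at positions $1,\dots,L$. Let $B_0$ consist of further copies of $H$ at positions $1,\dots,L$ and a copy of $S$ at position $L+1$. Define $f:\Bbbk^{A_0}\to\Bbbk^{B_0}$ and $g:\Bbbk^{B_0}\to\Bbbk^{A_0}$ by
$$f(s,y_1,\dots,y_L)=(Fs+\bar\pi y_1,\ \pi y_1+\bar\pi y_2,\ \dots,\ \pi y_{L-1}+\bar\pi y_L,\ Gy_L),$$
$$g(z_1,\dots,z_L,s')=(Gz_1,\ \bar\pi z_1+\pi z_2,\ \dots,\ \bar\pi z_{L-1}+\pi z_L,\ \bar\pi z_L+Fs').$$
Both maps raise heights by at most $1$ and change positions by at most $1$. Each block of $gf-1$ and of $fg-1$ is a linear combination of the four errors in (12), so these matrices are steep.

Let $Y=A_0\sqcup B_0$, and let $Y'=A_0'\sqcup B_0'$ be a copy of $Y$. Define $U,Q$ on $Y$, and $T$ on $X=Y\sqcup Y'$, by
$$U=\begin{pmatrix}0&g\\f&0\end{pmatrix},\qquad Q=1-U^2,\qquad T=\begin{pmatrix}U&Q\\1&-U\end{pmatrix}.$$
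Since $U$ and $Q$ commute, $T^2=1$. The matrix $T$ exchanges the sides $A=A_0\sqcup B_0'$ and $B=B_0\sqcup A_0'$. Both sides have size
$$k=2(|S|+L|H|)\le3|S|.$$

Every edge of $T$ raises heights by at most $2$, and $Q$ is steep. A closed walk that meets both $Y$ and $Y'$ uses an edge of $Q$, so its length is at least $1+(L-1)/2>L/2$. A closed walk inside $Y$ that meets positions $0$ and $L+1$ has length greater than $L$.

Regard $S$ as the subset of $A_0$ at position $0$, and define
$$\psi(v)=\Big(\frac L2-\min_{a\in S}\rho(a,v)\Big)_+.$$
This function equals $L/2$ on $S$. Its support meets $B$ only in the $L$ copies of $H$ inside $B_0$. Hence
$$\langle\psi\rangle\ge\frac L2\big(|S|-L|H|\big)\ge\frac{L|S|}4.\tag{13}$$

**Realization by intervals.** Write the points of $\mathbb R^2$ as $(z+y,z-y)$. In these coordinates, $(y,z)\le(y',z')$ means $z'-z\ge|y'-y|$, and a diagonal shift adds to $z$.

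Put $\varepsilon=1/L$, and identify $S$ with $\{1,\dots,|S|\}$. For $v\in X$, set $b_v(0)=-15/4$ and $c_v(0)=15/4$. For $a\in S$, set
$$b_v(a)=-4+\varepsilon\min\{d(a,v),L\},\qquad c_v(a)=4-\varepsilon\min\{d(v,a),L\}.$$
Interpolate linearly between consecutive integers, and extend by constants. The functions $b_v$ and $c_v$ are $1$-Lipschitz, with values in $[-4,-3]$ and $[3,4]$. With $R_0=|S|+4$, let
$$\mathcal U_v=\{z>\max(b_v(y),|y|-R_0)\},\qquad\mathcal L_v=\{z<\min(c_v(y),R_0-|y|)\}.$$
These are an upset and a downset. Put $I_v=\mathcal U_v\cap\mathcal L_v$.

For $0\le t<3$, the erosion $I_v^t$ is a union of diagonal segments, each meeting its connected subset $\{z=0,\ |y|<R_0-t\}$. For $t\ge3$, the set $I_v^{2t}$ is empty. So $I_v$ is a bounded interval of neck ratio at most $2$. Its weight is attained at an integer $y\in[0,|S|]$, which gives
$$w(I_v)=\frac{15}4+\frac\varepsilon2\psi(v)\le4.\tag{14}$$

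For an edge $u\to v$, the triangle inequality gives $b_v\le b_u+\varepsilon$ and $c_v\le c_u+\varepsilon$. Hence $\mathcal U_u+\boldsymbol\varepsilon\subseteq\mathcal U_v$ and $\mathcal L_v-\boldsymbol\varepsilon\subseteq\mathcal L_u$.

It follows that multiplication by $T_{vu}$, wherever both spaces are nonzero, is a natural map $I_u(x)\to I_v(x+\boldsymbol\varepsilon)$. Indeed, if $x\le x'$, $x\in I_u$ and $x'+\boldsymbol\varepsilon\in I_v$, the two inclusions give $x'\in I_u$ and $x+\boldsymbol\varepsilon\in I_v$.

Similarly, along a path $u\to v\to u'$, the conditions $x\in I_u$ and $x+2\boldsymbol\varepsilon\in I_{u'}$ force $x+\boldsymbol\varepsilon\in I_v$. So these maps compose by matrix multiplication. Since $T^2=1$, they form an $\varepsilon$-interleaving of $\bigoplus_{u\in A}I_u$ and $\bigoplus_{u\in B}I_u$.

**Conclusion.** Obtain $\mathbb M$ and $\mathbb M'$ by adding to each of these sums $k$ copies of one distant square of side $8$, with center $x_0$. Then $d_I(\mathbb M,\mathbb M')\le1/L$. The origin and $x_0$ form an anchor set of load $1$, and we may take $r=2k$.

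At $x_0$, each feature with $\delta=1$ equals $1$ on the squares and $0$ on the other summands. By (13) and (14), the signed sum over $X$ satisfies $\langle w\rangle\ge|S|/8$. Therefore
$$V_{1,1}(\mathbb M')(x_0)-V_{1,1}(\mathbb M)(x_0)=\frac{4k\,\langle w\rangle}{(4k+\sum_Aw)(4k+\sum_Bw)}\ge\frac{|S|}{128k}\ge\frac1{384}.$$
Finally, $\ln r=\Theta(N\ln L)=\Theta(L\ln^2L)$, so $1/L\lesssim(\ln\ln r)^2/\ln r$. ∎
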